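# A Short Proof that Unions of Tree Patterns Are Learnable Using Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Ishizaka and Shinohara proved that TP^k, the class of unions of at most k tree pattern languages, is exactly learnable in polynomial time under a condition on the alphabet. Their algorithm makes $O(kn)$ equivalence and $O(k^2n\cdot\max\{k,n\})$ membership queries, where n is the size of the longest counterexample. We give a short self-contained proof under the same condition. The idea is to generalize a pattern by only one variable at a time. The old pattern is then a free witness for the new one, so k membership queries and the pigeonhole principle decide whether the step is correct. The proof needs neither compactness nor a simulation of general subset queries, and it lowers the number of membership queries to $O(k^3n)$.

## 1 Introduction

A *tree pattern* is a term over an alphabet Σ of function symbols, possibly containing variables, and its language consists of its ground instances. This paper concerns the problem of identifying an unknown union of at most k such languages by asking questions. The main theorem of Arimura, Ishizaka and Shinohara [3, Theorem 9] assumes that

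$$|\Sigma|>k,\ \text{ and Σ has at least } k-1 \text{ symbols of nonzero arity.}\tag{$*$}$$

It states that every such union is identified in time polynomial in k and n, with $O(kn)$ equivalence queries and $O(k^2n\cdot\max\{k,n\})$ membership queries. All hypotheses are themselves unions of at most k patterns.

Their algorithm LEARN merges a counterexample into a pattern of the hypothesis by taking the least general generalization (*lgg*) of Plotkin [8] and Reynolds [9]. It checks the result by a subset query. The analysis uses the compactness of tree pattern languages [5], two inductions on refinements, and a descent on k-vectors aligned with the target. A further covering argument, involving two families of ground instances, simulates an arbitrary subset query. A journal version appeared as [4]. We know that version only from its abstract, and our comparisons refer to [3].

Amoth, Cull and Tadepalli [1] also learn unions of ordered tree patterns from the two types of queries. As we understand it, their model has an unlimited supply of labels. With such a supply, a pattern is tested by one query in which its variables become unused constants. Condition (∗) provides no unused symbols, and this is the main difficulty of the theorem.

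We avoid arbitrary subset queries by taking smaller steps. Our learner moves from a pattern h to a pattern r only when h is obtained from r by substituting for a single variable. In this situation we can write down k ground instances of r which, together with h, have the following property: any pattern that generalizes two of them also generalizes r. The learner already knows that h lies below a target pattern. If the k instances are positive, then k + 1 terms lie below k patterns, so r lies below one of them. The only facts about terms that we need are one identity and one count of symbols, both proved here.

Several ingredients are borrowed. The main loop and the terms $f_i^j(a)$ come from [3]. The recursion in Section 2 is that of anti-unification [7, 8, 9], and the size measure is due to Reynolds [9]. Our loop invariant is the conservativeness of [3], expressed through disjoint sets as González, Hermo and Lin [6, Proposition 2.7] do for affine modules. Our contribution is to combine the one-variable step with the test in Lemma 4.

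Section 2 fixes notation. Section 3 gives the algorithm, and Section 4 implements its test and completes the proof. Section 5, which is not needed for that proof, obtains the original bounds for LEARN itself.

## 2 Preliminaries

### 2.1 Tree patterns and blends

Let Σ be a finite ranked alphabet containing a constant a. As in [3], arities are treated as constants in time bounds. A pattern without variables is *ground*. We write $p\theta$ for the result of applying a substitution θ to p, and $\{x/s\}$ for the substitution of s for x. We write $q\preceq p$ if $q=p\theta$ for some θ. This relation is transitive.

The language $L(p)$ is the set of ground $w\preceq p$, and $L(H)=\bigcup_{p\in H}L(p)$. The class TP^k consists of the sets H of at most k patterns. Let $|p|$ be the number of occurrences of symbols and variables in p, and let

$$size(p)=|p|-(\text{the number of distinct variables of }p)\ \ge 0 .$$

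A pair of patterns is a *clash* unless both have the same function symbol at the root. In particular, a variable clashes with everything. Any map d from clashes to patterns extends to all pairs by

$$d\big(f(s_1,\dots,s_l),\,f(t_1,\dots,t_l)\big)=f\big(d(s_1,t_1),\dots,d(s_l,t_l)\big)\qquad(l\ge0).$$

We call $d(u,v)$ a *blend* of u and v. The *clashes of u and v* are the clashes reached by this recursion. Thus a blend keeps the common top part of u and v and fills in their clashes according to d.

**Lemma 1.** *Let p, r, u, v be patterns and σ, τ substitutions.*

1. *If $u,v\preceq p$, then every blend of u and v is $\preceq p$.*
2. *If the pairs $(z\sigma,z\tau)$, for the variables z of r, are distinct clashes, then r is a blend of $r\sigma$ and $r\tau$.*

*Proof.* For every pattern q,

$$d(q\sigma,q\tau)=q\,\{\,z/d(z\sigma,z\tau) : z\text{ a variable of }q\,\}.$$

This is trivial when q is a variable, and the recursion for d is the induction step. Taking $q=p$ gives (1). Taking $q=r$ and $d(z\sigma,z\tau)=z$ gives (2). □

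### 2.2 The learning problem

We use Angluin's model [2], with an unknown target $H_*\in TP^k$. A *membership query* asks whether a ground term belongs to $L(H_*)$. An *equivalence query* $EQUIV(H)$, with $H\in TP^k$, returns "yes" if $L(H)=L(H_*)$. Otherwise it returns a *counterexample* from the symmetric difference. At any moment, n denotes the size of the longest counterexample received so far.

For a pattern q, put

$$A(q)=\{\,p\in H_* : q\preceq p\,\},$$

and call q *safe* if $A(q)\neq\emptyset$. Every instance of a safe pattern is safe. A ground term is safe exactly when it belongs to $L(H_*)$.

## 3 Learning by One Variable at a Time

### 3.1 The learning algorithm

The algorithm uses a counterexample to repair a single clash.

**Lemma 2.** *Given a pattern h and a ground term $w\not\preceq h$, one can compute in polynomial time a blend r of h and w, a variable x of r, and a pattern s such that $h=r\{x/s\}$ and $size(r)<size(h)$.*

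*Proof.* Choose a clash $(s,t)$ of h and w such that either s is not a variable, or h and w have another clash $(s,t')$ with $t'\ne t$. One exists, since otherwise the clashes would form a substitution taking h to w. Let x be a new variable. Let $r=d(h,w)$, where $d(s,t)=x$ and d sends every other clash to its first component. Then $h=r\{x/s\}$.

If s is a variable, it survives in r at the other clash. So $|r|=|h|$, and r has one more variable than h. If s is not a variable, passing from h to r removes at least $|s|-1$ occurrences, loses at most $|s|-1$ distinct variables, and gains x. In both cases the size drops. □

We denote this r by $step(h,w)$. For example, for $h=f(a,b,a)$ and $w=f(b,a,b)$, the clash $(a,b)$ gives $f(x,b,x)$, whereas the lgg is $f(x,y,x)$.

Figure 1 gives the algorithm. Its safety test is implemented in Section 4.

```
H := ∅;
while EQUIV(H) returns a counterexample w do
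    if step(h, w) is safe for some h ∈ H
        then replace one such h by step(h, w)
        else add w to H;
return H
```

**Fig. 1.** The algorithm STEP.

### 3.2 The correctness and the number of rounds

**Lemma 3.** *Throughout a run of STEP, H consists of at most k patterns, each safe and with $|h|\le n$. At most $k(n+1)$ counterexamples are received.*

*Proof.* We claim that *the sets $A(h)$, $h\in H$, are nonempty and pairwise disjoint.* This holds initially. If it holds before a round, then $L(H)\subseteq L(H_*)$. Hence the counterexample w is safe and $w\not\preceq h$ for all $h\in H$, so each $step(h,w)$ is defined.

If h is replaced by r, then $\emptyset\ne A(r)\subseteq A(h)$, because r is safe and $h\preceq r$. If w is added, then Lemma 1(1) gives

$$A(h)\cap A(w)\subseteq A(step(h,w))=\emptyset$$

for every old member h. This proves the claim, and therefore $|H|\le|H_*|\le k$.

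So at most k rounds add a member. Each member enters as a ground term of size at most n. Each replacement lowers its size and does not increase $|h|$, so it is replaced at most n times. □

## 4 Testing a Step with k Membership Queries

Assume (∗), and let $f_1,\dots,f_{k-1}$ be distinct symbols of nonzero arity. Put $f_i^0(a)=a$ and $f_i^{j+1}(a)=f_i(f_i^j(a),a,\dots,a)$. Thus $f_i^j(a)$ has height j.

**Lemma 4.** *Given a pattern r, a variable x of r, and a pattern s such that $r\{x/s\}$ is safe, one can decide with k membership queries whether r is safe.*

*Proof.* Let $x,y_2,\dots,y_m$ be the variables of r. Discard one symbol from Σ: the constant a if s is a variable, and the root of s otherwise. At least k symbols remain. Use k of them as the roots of ground terms $c_0,\dots,c_{k-1}$, all of whose arguments, if any, are a. Consider the k + 1 substitutions given by the rows of this table.

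$$\begin{array}{l|cccc}
 & x & y_2 & \cdots & y_m\\ \hline
\theta & s & y_2 & \cdots & y_m\\
\sigma_0 & c_0 & a & \cdots & a\\
\sigma_i\ \ (1\le i<k) & c_i & f_i^2(a) & \cdots & f_i^m(a)
\end{array}$$

Any two rows satisfy the hypothesis of Lemma 1(2). Indeed, two entries of the same column always clash, so it remains to see that any two rows distinguish all the columns. A row $\sigma_i$ with $i\ge1$ does so alone, since its entries have different heights. The only pair of rows not containing such a row is $\theta,\sigma_0$. Here θ repeats an entry only if s is some $y_j$, and then $\sigma_0$ distinguishes those two columns because $c_0\neq a$.

Ask membership queries for $r\sigma_0,\dots,r\sigma_{k-1}$. If r is safe, all answers are "yes". Conversely, suppose that all answers are "yes". Then the k + 1 patterns $r\theta,r\sigma_0,\dots,r\sigma_{k-1}$ are safe, so two of them lie below the same $p\in H_*$. By Lemma 1, r is a blend of these two, and $r\preceq p$. □

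**Theorem 5.** *Let k be a positive integer, and let Σ satisfy (∗). Then STEP exactly identifies every $H_*\in TP^k$ in time polynomial in k and n. It makes at most $k(n+1)+1$ equivalence queries, all with hypotheses in TP^k, and at most $k^3(n+1)$ membership queries.*

*Proof.* Whenever $r=step(h,w)$ is tested, $h=r\{x/s\}$ is safe by Lemma 3, so Lemma 4 applies. There are at most $k(n+1)$ rounds, each with at most k tests of k queries. Since $|r|\le|h|\le n$, each queried term has $O(n^2)$ symbols, and a round takes polynomial time.

These bounds hold at every stage of the run. The run is finite, because at most k terms are ever added and every other round lowers the size of a member. It ends only when an equivalence query returns "yes". □

Since $k^3n\le k^2n\cdot\max\{k,n\}$, this proves the learnability theorem of [3] with all of its bounds.

## 5 Application to the Original Algorithm

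Theorem 9 of [3] names the particular algorithm LEARN, so we show that our argument covers it too. LEARN is Figure 1 with $step(h,w)$ replaced by the lgg g of h and w, and with safety replaced by the test $L(g)\subseteq L(H_*)$. It reports failure if it would have to add a (k + 1)st pattern. The lgg is the blend that assigns distinct new variables to distinct clashes [8, 9].

**Corollary 6.** *Under (∗), each subset query of LEARN can be answered with at most $k+n$ membership queries. LEARN then identifies every $H_*\in TP^k$ in polynomial time, with $O(kn)$ equivalence and $O(k^2n\cdot\max\{k,n\})$ membership queries.*

*Proof.* Let g have variables $y_1,\dots,y_m$. Fix a ground term b of height at most 1 whose root is none of $a,f_1,\dots,f_{k-1}$. Query the following k + m instances of g:

- $v_i$ for $1\le i<k$, in which each $y_j$ becomes $f_i^j(a)$;
- $w_l$ for $0\le l\le m$, in which $y_j$ becomes a if $j=l$, and b otherwise.

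Suppose that all answers are "yes". Let $g_l$ be g with $y_{l+1},\dots,y_m$ replaced by b. Then $g_0=w_0$ is safe. If $g_{l-1}$ is safe, two of $g_{l-1},w_l,v_1,\dots,v_{k-1}$ lie below the same $p\in H_*$. If one of the two is a $v_i$, Lemma 1 applied to g gives $g_l\preceq g\preceq p$. Otherwise Lemma 1 applies to $g_l$, with the clashes $(y_1,b),\dots,(y_{l-1},b),(b,a)$, and again $g_l\preceq p$. By induction $g=g_m$ is safe. Hence safety of g, the inclusion $L(g)\subseteq L(H_*)$, and a positive answer to all these queries are equivalent.

The proof of Lemma 3 uses only that the candidate is a blend of h and w, generalizes h, and has smaller size than h. The lgg clearly has the first two properties. For the third, note that substitution never lowers size. Indeed, summing over the variables z of g, we have $|g\theta|\ge size(g)+\sum_z|z\theta|$, while $g\theta$ has at most $\sum_z|z\theta|$ variables. Since $step(h,w)\preceq g$, it follows that

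$$size(g)\le size(step(h,w))<size(h).$$

So Lemma 3 holds for LEARN, failure is never reported, and $m\le|g|\le|h|\le n$. The bounds follow as in Theorem 5. □

These test instances are those of [3, Lemma 8] together with $w_0$. The extra instance is needed when $m=1$. Without it, the pattern $y_1$ would pass the test for the target $\{a,f_1^1(a),\dots,f_{k-1}^1(a)\}$.

## 6 Concluding Remarks

The proof of Theorem 5 uses one counting fact twice: a set of k target patterns cannot have k + 1 disjoint nonempty subsets. In Lemma 3 this bounds the hypothesis, and in Lemma 4 it validates a step.

Like LEARN, STEP can reject targets outside TP^k. It suffices to report failure on a counterexample in $L(H)$ or on an attempt to add a (k + 1)st pattern, since the descent in size does not depend on the target.

For fixed k, STEP makes $O(n)$ queries in total, compared with the $O(n^2)$ bound of [3]. This matches, as a function of n, the $\Omega(kn)$ lower bound given in [3, Theorem 11] for suitable alphabets. We do not know the optimal dependence on k.
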